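\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hb}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Med}{Med}

\begin{document}

\title{Superconcentration from Symmetry on the Poisson Space, with Applications to Colourings and Cliques of Random Geometric Graphs}
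\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Poisson process on a space divided into $M\ge2$ cells, each containing $\Lambda$ points on average, and a functional that changes by at most one when at most one point is added or removed in every cell. We prove that if the functional is invariant under a measure-preserving group permuting the cells transitively, then it has exponential tails on the scale $(1+\Lambda/\log M)^{1/2}$. Neither monotonicity nor locality is assumed, and the scale cannot be improved in general. For the Poisson random geometric graph on the unit torus with intensity $s$ and radius $r<1/4$, it follows that the chromatic number, the clique number and several other parameters have variance $\mathcal O(1+sr^d/\log(1/r))$. In particular, the chromatic number has bounded fluctuations when the mean degree is $\mathcal O(\log s)$. We also find the limit law of the clique number whenever $r\to0$ and $sr^d\gtrsim\log(1/r)$. It is a discrete or continuous Gumbel law, and it attains the variance bound. The chromatic number has a discrete Gumbel law when $sr^d/\log(1/r)$ stays bounded away from zero and below a constant depending on the dimension.
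\end{abstract}

\section{Introduction}\label{sec:intro}

A functional of a random system is \emph{superconcentrated} when its variance is of smaller order than the bound given by the Poincar\'e inequality. Chatterjee \cite{Cha} showed that this is equivalent to \emph{chaos}, a loss of memory under small perturbations. Bhattacharjee and O'Clarey \cite{BO} recently developed this equivalence for Poisson processes. They gave a criterion for sums of scores, applied it to counts of rare structures in dense random geometric graphs, and raised the question of how superconcentration can be proved for general Poisson functionals.

For Gaussian and Bernoulli variables, the standard answer is that symmetry makes all influences small, after which Talagrand's $L^1$--$L^2$ inequality \cite{Tal} gains a logarithm. That inequality rests on hypercontractivity, which fails on the Poisson space. The substitutes in \cite{NPY} and \cite[Theorem 2.6]{BO} impose sign conditions on second differences. These exclude most functionals defined by an optimisation problem.

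In this paper we obtain the logarithmic gain for every symmetric Poisson functional that is Lipschitz with respect to the \emph{largest local change} of the configuration. The motivating example is the chromatic number $\chi$ of a random geometric graph. It is not a sum of scores, and a subgraph that determines it need not be local. However, adding a well-separated set of vertices, however large, costs at most one colour.

Laws of large numbers for $\chi$ and for the clique number $\omega$ are due to McDiarmid \cite{McD}, Penrose \cite{PenBook}, and McDiarmid and M\"uller \cite{MM}. For $n$ independent points and connection radius $r$, Penrose \cite{Pen} proved that $\omega$ is concentrated on two values in the thermodynamic regime. M\"uller \cite{Mul} proved this for both $\omega$ and $\chi$ whenever $nr^d=o(\log n)$. For the maximum degree, Gumbel and discrete Gumbel laws at and beyond the logarithmic regime were recently obtained by Otsuka \cite{Ots}. We are not aware of earlier results giving the order or the law of the fluctuations of $\omega$ or $\chi$ beyond M\"uller's range.

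We work with Poisson points on the torus, as in \cite{BO}, in any dimension. We bound the fluctuations of $\chi$ and $\omega$ for all intensities and all $r<1/4$ (Theorem \ref{thm:graph}). We determine the limit law of $\omega$ for all $r\to0$ with mean degree at least of order $\log(1/r)$, and that of $\chi$ in the lower part of the logarithmic regime (Theorem \ref{thm:law}). For $\chi$ at higher densities we prove only the upper bound.

Let $\eta$ be a Poisson process with finite, non-zero intensity measure $\lambda$ on a standard Borel space $\X$. We view it as a random element of the space $\Nb$ of finite counting measures. With $D_xF(\xi)=F(\xi+\delta_x)-F(\xi)$, the Poincar\'e inequality reads
\[
\Var(F)\le \mathcal E(F):=\E\int_\X (D_xF(\eta))^2\,\lambda(\dd x).
\]
As in \cite{BO}, $F$ is called \emph{$\eps$-superconcentrated} if $\Var(F)\le\eps\,\mathcal E(F)$. The Ornstein--Uhlenbeck perturbation $\eta^t$ keeps each point of $\eta$ with probability $e^{-t}$ and adds an independent Poisson process of intensity $(1-e^{-t})\lambda$.

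\begin{definition}\label{def:cells}
A \emph{symmetric partition} is a measurable partition $Q_1,\dots,Q_M$ of $\X$, with $M\ge2$, together with a group of $\lambda$-preserving measurable bijections of $\X$ that permutes the cells $Q_i$ transitively. We write $\Lambda=\lambda(Q_i)$. An event or functional is \emph{invariant} if it is unchanged by the action of this group on $\Nb$.
\end{definition}

\begin{definition}\label{def:lip}
The \emph{local distance} between $\xi,\xi'\in\Nb$ is
\[
\varrho(\xi,\xi')=\max_{1\le i\le M}|\xi-\xi'|(Q_i).
\]
It is the largest number of insertions and deletions needed in any one cell to turn $\xi$ into $\xi'$.
\end{definition}

\noindent\textbf{Notation.} We write $c,C$ for positive constants that may change from line to line. They are universal in Sections \ref{sec:main} and \ref{sec:proofs}, and may depend on the dimension in Section \ref{sec:app}. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. We denote a median of $F$ by $\Med F$, the closed ball by $B(x,r)$, and the volume of the unit ball by $\kappa_d$.

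\section{Main results}\label{sec:main}

Fix a symmetric partition and set
\[
\sigma=\Big(1+\frac{\Lambda}{\log M}\Big)^{1/2}.
\]

\subsection{Isoperimetry for invariant events}

The number of points in a single cell fluctuates by $\sqrt\Lambda$. Our first result says that an invariant event of probability bounded away from zero can be reached from most configurations by changing only $\mathcal O(\sigma)$ points in each cell.

\begin{theorem}\label{thm:iso}
Let $A,A'\subset\Nb$ be measurable, with $A$ invariant, and let $u\ge0$. If $\varrho(\xi,\xi')>u$ for all $\xi\in A$ and $\xi'\in A'$, then
\[
\P(\eta\in A)\,\P(\eta\in A')\le Ce^{-cu/\sigma}.
\]
\end{theorem}

\subsection{Superconcentration for invariant functionals}

\begin{theorem}\label{thm:main}
Let $F:\Nb\to\R$ be measurable and invariant, and suppose that $|F(\xi)-F(\xi')|\le\varrho(\xi,\xi')$ for all $\xi,\xi'\in\Nb$. Then
\[
\P\big(|F(\eta)-\Med F|>u\big)\le Ce^{-cu/\sigma}\quad(u\ge0),
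\qquad
\Var(F)\le C\Big(1+\frac{\Lambda}{\log M}\Big).
\]
In particular, if $\Lambda\ge\log M$ and $\mathcal E(F)\ge c_0\Lambda$, then $F$ is $C/(c_0\log M)$-superconcentrated.
\end{theorem}

\begin{remark}
Invariance cannot be dropped, since $\eta(Q_1)$ has variance $\Lambda$. The term $1$ is needed because the indicator of any invariant event satisfies the hypotheses. The term $\Lambda/\log M$ is attained by the clique number, see Theorem \ref{thm:law}. Some lower bound on $\mathcal E(F)$ is needed for the last assertion, since $\eta(\X)/M$ gives equality in the Poincar\'e inequality.
\end{remark}

The closest earlier result that we know is due to Keller, Mossel and Sen \cite{KMS}. They showed that transitively symmetric sets in $M$-dimensional Gaussian space expand at a rate at least of order $\sqrt{\log M}$ under enlargement in the supremum norm. Our proof follows the sharp-threshold scheme of Friedgut and Kalai \cite{FK}, with whole cells as coordinates. It uses Keller's entropy form \cite{Kel} of the influence theorem of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}.

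Two further ingredients make this scheme work on the Poisson space. The first is an isoperimetric inequality within one cell (Lemma \ref{lem:cell}), in which the inserted points may be placed anywhere. Hypercontractivity fails because of rare patterns formed by a few points, and such patterns are easily created or destroyed when positions can be chosen. The second is an interpolation in which the event is enlarged only in a random set of cells. This yields a differential inequality although $\varrho$ takes integer values.

Section \ref{sec:app} contains the applications to random geometric graphs, with their proofs. Theorems \ref{thm:iso} and \ref{thm:main} are proved in Section \ref{sec:proofs}.

\section{Applications}\label{sec:app}

Let $d\ge1$, and let $\eta$ be a Poisson process of intensity $s>0$ on the torus $\R^d/\Z^d$. For $0<r<1/4$, the graph $G(s,r)$ has vertex set $\eta$ and joins two vertices when their Euclidean distance on the torus is at most $r$.

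\subsection{Concentration of the chromatic number and related parameters}

\begin{theorem}\label{thm:graph}
Let $\Gamma$ be one of the following parameters of $G(s,r)$: the chromatic number, list chromatic number, fractional chromatic number, clique number, degeneracy, or spectral radius of the adjacency matrix. Put $\sigma_{s,r}^2=1+sr^d/\log(1/r)$. Then, for all $s>0$, $0<r<1/4$ and $u\ge0$,
\[
\P\big(|\Gamma-\Med\Gamma|>u\big)\le Ce^{-cu/\sigma_{s,r}},
\qquad \Var(\Gamma)\le C\sigma_{s,r}^2,
\]
where $c,C$ depend only on $d$. In particular, $\Var(\Gamma)$ stays bounded if $s\to\infty$ and $sr^d=\mathcal O(\log s)$.
\end{theorem}

\begin{proof}
Divide the torus into $M=\lceil1/r\rceil^d$ congruent cubes, which are permuted transitively by translations. Then $\Lambda\le sr^d$ and $\log M\ge\log(1/r)$, and a ball of radius $r$ meets at most $q=4^d$ cells. Each parameter is invariant and increases when vertices are added. We claim that
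\begin{equation}\label{eq:add}
\Gamma(\xi+\zeta)\le\Gamma(\xi)+C\quad\text{whenever $\zeta$ has at most one point in each cell.}
\end{equation}
Comparing $\xi$ and $\xi'$ with $\xi\vee\xi'$ then gives $|\Gamma(\xi)-\Gamma(\xi')|\le C\varrho(\xi,\xi')$, so Theorem \ref{thm:main} applies to $\Gamma/C$.

Every vertex has at most $q$ neighbours in $\zeta$, and the graph on $\zeta$ has maximum degree less than $q$. For the chromatic, fractional chromatic and clique numbers, \eqref{eq:add} follows from subadditivity. For list colouring, colour $\zeta$ greedily first. This removes at most $q$ colours from the list of each vertex of $\xi$. For the degeneracy, a subgraph either lies in $\zeta$ or contains a vertex of $\xi$ of degree at most $\Gamma(\xi)+q$.

Finally, let $x$ be the spectral radius for $\xi$. The points of $\xi$ in a ball of radius $r$ can be covered by $C$ cliques, each of size at most $x+1$. The block of the adjacency matrix between $\xi$ and $\zeta$ therefore has row sums at most $q$ and column sums at most $C(x+1)$. Its norm $y$ satisfies $y^2\le Cq(x+1)$. The new spectral radius is at most the larger eigenvalue of $\left(\begin{smallmatrix}x&y\\y&q\end{smallmatrix}\right)$, which is at most $x+C$.
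\end{proof}

\subsection{Limit laws for the clique number and the chromatic number}

Let $r=r_s$, put $\psi(t)=te^t-e^t+1$, and define $\mu$, $L$ and $\theta>0$, all depending on $s$, by
\[
\mu=\kappa_d\,s\,(r/2)^d,\qquad L=\log (r^{-d}),\qquad \mu\,\psi(\theta)=L.
\]
Thus $\mu$ is the mean number of points in a ball of diameter $r$.

\begin{theorem}\label{thm:law}
There is $\tau_d>0$ with the following property. Suppose that $r\to0$ and $\liminf\mu/L>0$ as $s\to\infty$. Let $\Gamma=\omega$, or let $\Gamma=\chi$ and assume in addition that $\mu\le\tau_dL$. Then there are real numbers $a_s=(1+o(1))\mu e^\theta$ such that
\begin{equation}\label{eq:law}
\sup_{k\in\Z}\Big|\P(\Gamma<k)-\exp\big(-e^{-\theta(k-a_s)}\big)\Big|\longrightarrow0,
\end{equation}
and $\Var(\Gamma)\asymp\mu/L$. In particular:
\begin{enumerate}
\item[(i)] If $\mu/L\to\infty$, then $\sqrt{2L/\mu}\,(\omega-a_s)$ converges in distribution to the standard Gumbel law, and
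\[
\Var(\omega)=(1+o(1))\,\frac{\pi^2}{12}\,\frac{\mu}{L}.
\]
\item[(ii)] If $\mu/L$ is bounded, then $\Gamma-a_s$ is tight, but $\limsup_s\max_k\P(k\le\Gamma<k+j)<1$ for every fixed $j$.
\end{enumerate}
\end{theorem}

By (ii), two-point concentration fails for both parameters at suitable mean degrees of order $\log s$. The centring $a_s$ is defined through a median in the proof, and we identify it only to first order.

In the rest of this subsection, constants may also depend on $\liminf\mu/L$, and ``w.h.p.'' means with probability tending to one. We rescale so that the connection radius is $1$. The torus then has volume $V=e^L$ and the intensity is $\mu/b$, where $b=\kappa_d2^{-d}$. Put $\phi(t)=e^t-1-t$ and $\Delta=\mu(e^\theta-1)$. Since $\theta$ is bounded and $L\to\infty$,
\begin{equation}\label{eq:scales}
\begin{gathered}
L=\theta\Delta-\mu\phi(\theta),\qquad L\le\theta\Delta\le2L,\qquad \mu\theta^2\asymp L,\\
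\Delta\lesssim\mu,\qquad \sqrt\mu+1/\theta=o(\Delta).
\end{gathered}
\end{equation}

Wu's inequality \cite{Wu} states that $\Ent(e^F)\le\E\big[e^F\int\psi(D_xF)\,\lambda(\dd x)\big]$, with $\Ent$ as in Section \ref{sec:prelim}. Suppose that $0\le D_xF\le f(x)$ for a bounded function $f$. Applying the inequality to $tF$ and integrating in $t$ (Herbst's argument) gives
\begin{equation}\label{eq:mgf}
\log\E e^{t(F-\E F)}\le\int\phi(tf(x))\,\lambda(\dd x),\qquad t\in\R.
\end{equation}

For fixed $\eps\in(0,1/10)$, let $Z$ be a subset of the torus that comes within $\eps/2$ of every point and has $\mathcal O_\eps(1)$ points in each unit ball. For $z\in Z$, let $Y_z$ be the value of $\Gamma$ on the graph induced by $\eta\cap B(z,\frac12+\eps)$. Its mean $m$ does not depend on $z$, and $m=\mu(1+\mathcal O(\eps))$. A point of $B(z,\frac12-\eps)$ is adjacent to all other points of $B(z,\frac12+\eps)$. Hence, for both $\omega$ and $\chi$,
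\begin{equation}\label{eq:core}
\text{each point of $\eta$ in $B(z,\tfrac12-\eps)$ contributes exactly $1$ to $Y_z$.}
\end{equation}

\begin{lemma}\label{lem:level}
Let $\alpha\in(0,1/4)$, and let $\eps$ be sufficiently small in terms of $\alpha$. Then w.h.p.\ $|\max_zY_z-m-\Delta|\le\alpha\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:mgf} with $t=\theta$ and \eqref{eq:scales},
\[
\P\big(Y_z\ge m+(1+\alpha)\Delta\big)\le e^{-(1+\alpha-C\eps)L}.
\]
A union bound over $Z$ gives the upper estimate.

For the lower estimate, \eqref{eq:core} gives $Y_z=N+W$ with $N,W$ independent and $N$ Poisson of mean $\mu_1=(1-2\eps)^d\mu$. The Poincar\'e inequality gives $\Var(W)\lesssim\mu$, so $W\ge\E W-C\sqrt\mu$ with probability at least $1/2$. Choose $t$ with $\mu_1(e^t-1)=(1-\alpha/4)\Delta$. For small $\eps$ we have $t\le\theta$. The function $x\mapsto\psi(\log(1+x))$ is convex and vanishes at $0$, so $\mu_1\psi(t)\le(1-\alpha/4)L$. Changing measure to the Poisson law of mean $\mu_1e^t$ yields
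\[
\P\big(|N-\mu_1e^t|\le C\sqrt\mu\big)\ge\tfrac12e^{-\mu_1\psi(t)-Ct\sqrt\mu}\ge e^{-(1-\alpha/4)L-o(L)}.
\]
Since $\sqrt\mu=o(\Delta)$, it follows that $\P(Y_z\ge m+(1-\alpha)\Delta)\ge e^{-(1-\alpha/4)L-o(L)}$. At least $cV$ of the variables $Y_z$ are independent, which proves the claim.
\end{proof}

The next lemma is the only step that distinguishes $\chi$ from $\omega$. Its weighted count is in the spirit of the weight functions of \cite{MM}.

\begin{lemma}\label{lem:local}
There is $\tau_d>0$ such that, under the hypotheses of Theorem \ref{thm:law} and for every fixed $\eps$, w.h.p.\ $\Gamma=\max_zY_z$.
\end{lemma}

\begin{proof}
Always $\Gamma\ge\max_zY_z$. Lemma \ref{lem:level} with arbitrarily small parameters gives a deterministic $k=\mu e^\theta-o(\mu)$ such that w.h.p.\ $\Gamma\ge k$. Let $S$ be a minimal set of vertices whose induced graph has the same value of $\Gamma$ as the whole graph. Let $U$ consist of the vertices of $S$ that are adjacent to all other vertices of $S$. It suffices to show that w.h.p.\ $S$ lies in a ball of radius $\frac12+\frac\eps2$.

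We first note that
\begin{equation}\label{eq:gallai}
\Gamma\le\tfrac13|U|+\tfrac23|S|.
\end{equation}
For $\omega$ this is clear, as $U=S$. For $\chi$ we use Gallai's theorem \cite{Gal}: a vertex-critical graph with chromatic number $j$ and connected complement has at least $2j-1$ vertices. The graph on $S$ is the join of the subgraphs spanned by the components of its complement. Each of these is vertex-critical, and their chromatic numbers add. The one-vertex components form $U$. Any other component has $n\ge3$ vertices and chromatic number at most $(n+1)/2\le2n/3$. This proves \eqref{eq:gallai}.

\smallskip
\noindent\emph{Step 1: w.h.p.\ $S$ lies within distance $6$ of any of its vertices.}
Only $\chi$ needs an argument. If $\chi\ge k$, the graph on $S$ is connected and has minimum degree at least $k-1$. If the claim fails, two vertices of $S$ are at a distance in $(6,7]$. Then there are $z,z'\in Z$, at distance at most $9$, such that $B(z,2)$ and $B(z',2)$ are disjoint and each contains at least $k$ points.

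These balls contain $4^d\mu$ points on average. Chernoff's bound with parameter $\theta-d\log4$ shows that each contains $k$ points with probability at most
\[
\exp\big(-\mu e^\theta(\theta-d\log4-1-o(1))\big).
\]
We have $L\le\mu\theta e^\theta$, and choosing $\tau_d$ small makes $\theta$ as large as we wish. The probability is then at most $e^{-2L/3}$. There are $\mathcal O(V)$ pairs $z,z'$, so the claim follows. We may now regard $S$ as a subset of $\R^d$.

\smallskip
\noindent\emph{Step 2: a volume inequality.}
Consider compact sets $U\subset S\subset B(0,6)$, with $U$ possibly empty, such that $\|x-y\|\le1$ for all $x\in U$ and $y\in S$. If $U\ne\varnothing$, the Brunn--Minkowski inequality applied to $U-S\subset B(0,1)$ gives
\[
\Vol(U)^{1/d}+\Vol(S)^{1/d}\le2b^{1/d}.
\]
Hence $\Vol(U)\le b$ and $\Vol(S\setminus U)\le C(b-\Vol(U))$. The latter also holds when $U=\varnothing$. So there is $\rho\in(0,1)$, depending only on $d$, with
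\[
w(U,S):=(1-\rho)\Vol(U)+\rho\Vol(S)\le\tfrac12\big(\Vol(U)+b\big)\le b.
\]
If $w(U,S)=b$, the equality case of the isodiametric inequality shows that $U$ is a ball of diameter $1$. In that case $S=U$.

Write $S^{\eps'}$ for the closed $\eps'$-neighbourhood of $S$. There is $\eps'\in(0,1)$ such that
\begin{equation}\label{eq:stab}
w(U^{\eps'},S^{\eps'})\le(1-\eps')b\quad\text{unless $S$ lies in a ball of radius $\tfrac12+\tfrac\eps2$.}
\end{equation}
Otherwise, take counterexamples with $\eps'\to0$ and pass to a limit in the Hausdorff metric. Volume is upper semicontinuous, so the limiting pair has $w=b$. The limiting set $S$ is then a ball of diameter $1$, a contradiction.

\smallskip
\noindent\emph{Step 3: the union bound.}
Partition the torus into congruent cubes with diameter at most $\eps'$ and comparable to it. Let $U'\subset S'$ be the unions of the cubes meeting $U$ and $S$, respectively. By Step 1 there are $\mathcal O(V)$ possible pairs $(U',S')$. By \eqref{eq:stab} we need only exclude those with $w(U',S')\le(1-\eps')b$.

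Fix such a pair, and put $X=\frac13\eta(U')+\frac23\eta(S')$, $\eps''=-\log(1-\eps')$ and $t=\theta+\eps''$. Then
\[
\log\E e^{tX}=\frac\mu b\Big(\Vol(U')(e^t-1)+\Vol(S'\setminus U')(e^{2t/3}-1)\Big)\le(1-\eps')\mu(e^t-1).
\]
For $\omega$ the inequality holds because $U'=S'$. For $\chi$ we use $e^{2t/3}-1\le e^{-\theta/3}(e^t-1)$ and take $\tau_d$ so small that $e^{-\theta/3}\le\rho$. Chernoff's bound now gives
\[
\P(X\ge k)\le\exp\big(-L-\mu(\eps''e^\theta-\eps')+o(\mu)\big)=o(1/V),
\]
since $\eps''>\eps'$ and $\mu\to\infty$. Together with \eqref{eq:gallai}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Fix a small $\beta>0$. Choose $\delta$, then $\alpha$, then $\eps$, each sufficiently small in terms of the preceding parameter. Let
\[
\mathcal K=\{k\in\Z:|k-m-\Delta|\le2\alpha\Delta\}.
\]
Rank the points of $Z$ by $Y_z$, breaking ties by a fixed order. Call $z$ a \emph{peak} if it ranks above all other points of $Z$ within distance $\delta$. Let $X_k$ be the number of peaks with $Y_z\ge k$. Then $X_k=0$ exactly when $\max_zY_z<k$.

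\smallskip
\noindent\emph{Step 1: Poisson approximation.}
Let $k\in\mathcal K$ and $\|z-z'\|>\delta$. Write $B,B'$ for the balls of radius $\frac12+\eps$ around $z,z'$. Apply \eqref{eq:mgf} to $Y_z+Y_{z'}$ with $f=\one_B+\one_{B'}$ and $t=\theta/2$. We have $\Vol(B\setminus B')\ge c\delta$ and $\phi(\theta)-2\phi(\theta/2)\ge\theta^2/4$. Therefore
\begin{align*}
\P(Y_z\ge k,\,Y_{z'}\ge k)
&\le\exp\big(-(1-2\alpha)\theta\Delta+(1+2\eps)^d\mu\phi(\theta)-c\delta\mu\theta^2\big)\\
&\le e^{-(1+c\delta-4\alpha-C\eps)L}=o(1/V).
\end{align*}
Taking $z,z'$ far apart also gives $\P(Y_z\ge k)^2=o(1/V)$.

The summand of $X_k$ indexed by $z$ depends only on $\eta\cap B(z,1)$, and two peaks are never within distance $\delta$. The Chen--Stein bound \cite[Theorem 1]{AGG} estimates $|\P(X_k=0)-e^{-\E X_k}|$ by the sum of the products of means and the mixed moments of neighbouring summands. This sum has $\mathcal O(V)$ terms, each $o(1/V)$. With Lemma \ref{lem:local} we obtain
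\begin{equation}\label{eq:poi}
\P(\Gamma<k)=e^{-\E X_k}+o(1),\qquad\text{uniformly in }k\in\mathcal K.
\end{equation}

\smallskip
\noindent\emph{Step 2: the ratio of consecutive means.}
Put $N_z=\eta(B(z,\frac12-\eps-\delta))$ and $W_z=Y_z-N_z$. Then $N_z$ is Poisson with mean $\mu'=\mu(1+\mathcal O(\delta))$. By \eqref{eq:core}, each point counted by $N_z$ contributes $1$ to $Y_{z'}$ for every $z'$ within distance $\delta$ of $z$. Consequently $N_z$ is independent of the pair $(W_z,\one\{z\text{ is a peak}\})$.

The variable $W_z$ depends on a shell containing $\mathcal O(\delta\mu)$ points on average, and $0\le D_xW_z\le1$. By \eqref{eq:mgf} with $t=\pm3\theta/\beta$,
\[
\P(|W_z-\E W_z|>\beta\Delta)\le2e^{-3L+C_\beta\delta L}\le2e^{-2L}.
\]
Thus $\E X_k=\nu_k+o(1)$ uniformly in $k$, where
\[
\nu_k=\sum_{z\in Z}\P\big(z\text{ is a peak},\ |W_z-\E W_z|\le\beta\Delta,\ N_z\ge k-W_z\big).
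\]
For $k\in\mathcal K$, the integers $n=k-W_z$ occurring here satisfy $n=\mu'+\Delta(1+\mathcal O(\beta))$. For such $n$,
\[
\frac{\P(N_z\ge n+1)}{\P(N_z\ge n)}=\E\Big[\frac{\mu'}{N_z+1}\,\Big|\,N_z\ge n\Big].
\]
Given $N_z\ge n$, the excess $N_z-n$ is dominated by a geometric variable with ratio $\mu'/(n+1)$. Its mean is therefore at most $\mu'/(n+1-\mu')\lesssim1/\theta=o(\Delta)$. By Jensen's inequality, the last display lies between $\mu'/(n+o(\Delta))$ and $\mu'/n$. It thus equals
\[
\big(1+(e^\theta-1)(1+\mathcal O(\beta))\big)^{-1}=e^{-\theta(1+\mathcal O(\beta))}.
\]
Using the independence of $N_z$, we conclude that for large $s$,
\begin{equation}\label{eq:ratio}
\nu_{k+1}=e^{-\theta(1+\mathcal O(\beta))}\,\nu_k,\qquad k\in\mathcal K.
\end{equation}

\smallskip
\noindent\emph{Step 3: conclusion.}
Let $k_0$ be the largest integer with $\P(\Gamma<k_0)\le1/2$. It is a median of $\Gamma$. Lemmas \ref{lem:level} and \ref{lem:local} give $|k_0-m-\Delta|\le\alpha\Delta+1$ for large $s$. Using \eqref{eq:poi} at $k_0$ and $k_0+1$, together with \eqref{eq:ratio}, we get $\nu_{k_0}\asymp1$. Define
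\[
a_s=k_0+\theta^{-1}\log\big(-\log\P(\Gamma<k_0)\big)=k_0+\mathcal O(1/\theta).
\]
This does not depend on $\beta,\delta,\alpha,\eps$. As these can be arbitrarily small, $a_s=\mu e^\theta+o(\mu)$.

Fix $R$. For large $s$, all integers with $|k-k_0|\le R/\theta$ belong to $\mathcal K$, and they satisfy
\[
\nu_k=e^{-\theta(k-a_s)+\mathcal O(\beta R)+o(1)}.
\]
Insert this into \eqref{eq:poi}, and let $s\to\infty$ and then $\beta\to0$. This proves \eqref{eq:law} on the range $|k-k_0|\le R/\theta$. Both terms in \eqref{eq:law} are monotone in $k$, so letting $R\to\infty$ gives the full statement.

Since $\sigma_{s,r}\asymp1/\theta$, Theorem \ref{thm:graph} shows that $\theta(\Gamma-a_s)$ has uniformly exponential tails. Its second moments therefore converge along every subsequence on which its law converges. The variance estimate and assertions (i) and (ii) follow. For (i), note that $\theta^2\sim2L/\mu\to0$ and that the Gumbel law has variance $\pi^2/6$.
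\end{proof}

\subsection{Chaos of the pivotal vertices}

For $\Gamma\in\{\omega,\chi\}$, let $\mathcal P^t$ be the set of points of $\eta^t$ whose removal decreases $\Gamma(\eta^t)$. For $\omega$, this is the intersection of all maximum cliques. Since $D_x\Gamma\in\{0,1\}$, the Mecke formula gives $\mathcal E(\Gamma)=\E|\mathcal P^0|$.

\begin{theorem}\label{thm:chaos}
Fix $c_0>0$, and let $0<r<1/4$ and $sr^d\ge c_0\log(1/r)$. There are constants $C,C_0$, depending only on $d$ and $c_0$, such that
\begin{equation}\label{eq:chaos}
\Var(\Gamma)\le\frac{C\,\mathcal E(\Gamma)}{\log(1/r)},
\qquad
\E|\mathcal P^0\cap\mathcal P^t|\le\frac{C\,\E|\mathcal P^0|}{t\log(1/r)}\quad(t>0)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\Gamma=\omega$;
\item[(b)] $\Gamma=\chi$, the hypotheses of Theorem \ref{thm:law} hold, and $s$ is large;
\item[(c)] $\Gamma=\chi$, with $s$ replaced by a suitable intensity in $[s,C_0s]$.
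\end{enumerate}
If also $r\to0$, then $\Var(\omega)\asymp\mathcal E(\omega)/\log(1/r)$.
\end{theorem}

\begin{proof}
By \cite[Corollary 2.3]{BO}, $\Var(\Gamma)=\int_0^\infty\E|\mathcal P^0\cap\mathcal P^t|\,\dd t$. The integrand is non-increasing, see \cite[proof of Theorem 2.1]{BO}, so it is at most $\Var(\Gamma)/t$. By Theorem \ref{thm:graph}, it therefore suffices to prove $\mathcal E(\Gamma)\gtrsim sr^d$.

In case (a), Jung's theorem places a maximum clique in a ball of radius $r/\sqrt2$. Adding any point within distance $(1-1/\sqrt2)r$ of its centre increases $\omega$. Case (b) follows from Lemma \ref{lem:local} and \eqref{eq:core}.

For (c), note that $\chi\le4^d\max_i\eta(Q_i)$ for the cells used in Theorem \ref{thm:graph}. Jensen's inequality gives $\E\max_i\eta(Q_i)\le\log M+(e-1)\Lambda$. Hence $\mu\le\E\chi\le Csr^d$. For $C_0$ large, $\E\chi$ thus increases by at least $sr^d$ between the intensities $s$ and $C_0s$. The perturbation formula \cite[Chapter 19]{LP} gives $\mathcal E(\chi)=s\,\frac{\dd}{\dd s}\E\chi$, and the mean value theorem proves (c).

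The last assertion follows from (a), Theorem \ref{thm:law} and $\mathcal E(\omega)\le\E\omega\lesssim sr^d$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

Neighbourhoods of measurable sets of configurations are projections, so they need not be Borel. Since $\X$ is standard Borel, they are analytic and hence universally measurable. We therefore work with analytic sets and completed measures.

\subsection{Entropy preliminaries}\label{sec:prelim}

Let $\Hb(x)=-x\log x-(1-x)\log(1-x)$. For $x,y\in[0,1]$ and $\ell\ge0$,
\begin{equation}\label{eq:H}
\Hb(x)=\Hb(1-x),\quad |\Hb(x)-\Hb(y)|\le\Hb(|x-y|),\quad \Hb(x)\le(\ell+1)x+e^{-\ell}.
\end{equation}
For $f\ge0$, put $\Ent(f)=\E[f\log f]-\E f\log\E f$. On a product probability space, entropy tensorises \cite[Chapter 4]{BLM}:
\begin{equation}\label{eq:tens}
\Ent(f)\le\sum_i\E\,\Ent_i(f),
\end{equation}
where $\Ent_i$ acts on the $i$-th coordinate only. For an event $A$, let $m_i$ be its conditional probability given all coordinates except the $i$-th. Adding \eqref{eq:tens} for $\one_A$ and $\one_{A^c}$ gives
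\begin{equation}\label{eq:han}
\Hb(\P(A))\le\sum_i\E\,\Hb(m_i).
\end{equation}

\begin{theorem}[Keller \cite{Kel}]\label{thm:keller}
For every event $A$ in a product of $M\ge2$ standard Borel probability spaces,
\[
\max_{1\le i\le M}\E\,\Hb(m_i)\ge c\,\P(A)(1-\P(A))\,\frac{\log M}{M}.
\]
\end{theorem}

The theorem is stated in \cite{Kel} for $[0,1]^M$ with Lebesgue measure. The version above follows by writing each coordinate as a function of a uniform variable. No monotonicity is required.

We also need two elementary bounds. If $f$ takes values in $[a,b]\subset[0,\infty)$, then
\begin{equation}\label{eq:osc}
\E f^2\,\log\frac1{\P(f\ne0)}\le\Ent(f^2)\le9(b-a)^2.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, if $a\ge b/2>0$, then
\[
\Ent(f^2)\le\Var(f^2)/\E f^2\le(b^2-a^2)^2/a^2\le9(b-a)^2.
\]
If $a<b/2$, then $\Ent(f^2)\le\E f^2\log(b^2/\E f^2)\le b^2/e\le4(b-a)^2$. Tensorising bounds of this kind is a standard route to discrete isoperimetry, compare \cite{BG}.

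\subsection{Isoperimetry in one cell}

For a set $S$ of configurations in one cell, let $S^j$ consist of the configurations that can be turned into an element of $S$ by at most $j$ insertions and deletions.

\begin{lemma}\label{lem:cell}
Let $\xi$ be a Poisson process of total mass $\Lambda>0$ on a standard Borel space. Let $h\in\N$ and $\ell\ge1$ satisfy $\Lambda\le h^2\ell$. Then, for every analytic set $S$ of configurations,
\[
\Hb\big(\P(\xi\in S)\big)\le C\ell\,\P(\xi\in S^{4h}\setminus S)+Ce^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_K$, where $\xi_n=\delta_{X_1}+\dots+\delta_{X_n}$. Here $X=(X_i)$ is an i.i.d.\ sequence, and $K$ is independent of $X$ with Poisson law $\pi$ of mean $\Lambda$. Put $E=\{\xi\in S^{4h}\setminus S\}$. By \eqref{eq:han},
\begin{equation}\label{eq:split}
\Hb(\P(\xi\in S))\le\E\,\Hb\big(\P(\xi\in S\mid K)\big)+\E\,\Hb\big(\P(\xi\in S\mid X)\big).
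\end{equation}
Let $D=8h\ell$ and $\mathcal W=\{n\in\N_0:|n-\Lambda|\le D\}$. Bernstein's inequality gives
\begin{equation}\label{eq:window}
\P(K\notin\mathcal W)\le2\exp\Big(-\frac{D^2}{2(\Lambda+D)}\Big)\le2e^{-3\ell}.
\end{equation}

\smallskip
\noindent\emph{Step 1: varying the positions.}
Condition on $K=n\in\mathcal W$, so that $n\le9h^2\ell$. Put $p=\P(\xi_n\in S)$, $u=\min(p,1-p)$ and $\gamma=\P(E\mid K=n)$. We show that
\begin{equation}\label{eq:pos}
\Hb(p)\le C\ell\gamma+e^{-\ell}.
\end{equation}
If $\gamma\ge u/2$, this follows from \eqref{eq:H}. So assume $\gamma<u/2$.

Let $\mathsf d=\min\{j\ge0:\xi_n\in S^j\}$, and define a function of $(X_1,\dots,X_n)$ by
\[
g=\min\Big\{1,\frac{(h+2-\mathsf d)_+}{h}\Big\}.
\]
Changing one coordinate changes $\mathsf d$ by at most $2$. Thus $g$ oscillates by at most $2/h$ along any one coordinate. If $\xi_n\in S$, then $g$ remains equal to $1$ after any such change. If $\xi_n\notin S^{4h}$, then $\mathsf d\ge h+4$ and $g$ remains equal to $0$. By \eqref{eq:tens} and \eqref{eq:osc}, both $f=g$ and $f=1-g$ therefore satisfy
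\[
\Ent(f^2)\le36\,n\gamma/h^2\le C\ell\gamma.
\]
Choose $f=g$ if $p\le1/2$, and $f=1-g$ otherwise. Then $\E f^2\ge u/2$ and $\P(f\ne0)\le3u/2$. Since $u\le1/2$, the lower bound in \eqref{eq:osc} gives
\[
\Ent(f^2)\ge\frac u2\log\frac2{3u}\ge c\,\Hb(u).
\]
This proves \eqref{eq:pos}. Averaging over $K$ and using \eqref{eq:window} bounds the first term in \eqref{eq:split} as required.

\smallskip
\noindent\emph{Step 2: an estimate for the Poisson law.}
Let $J=[j,j+h)\subset\N_0$ be an interval of integers with $|j-\Lambda|\le D+h$. Put $x=\pi[0,j)$, $y=\pi[j+h,\infty)$ and $z=\pi(J)$. We claim that
\begin{equation}\label{eq:cut}
\max\{\Hb(x),\Hb(y)\}\le C\ell z+e^{-\ell}.
\end{equation}
Since $\Hb(y)=\Hb(x+z)$, it suffices by \eqref{eq:H} to prove $\Hb(\min(x,y))\le C\ell z$.

Suppose first that $y\le x$, so that $y\le1/2$. Tails of a log-concave sequence are log-concave, so $q(n)=-\log\pi[n,\infty)$ is convex on $\Z$. Let $j_0=\lfloor\Lambda-D-h\rfloor\le j$. By \eqref{eq:window},
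\[
q(j_0)\le\tfrac12\log2\le\tfrac12q(j+h).
\]
Also $j+h-j_0\le20h\ell$. Convexity gives
\[
\frac zy\ge q(j+h)-q(j)\ge h\,\frac{q(j+h)-q(j_0)}{j+h-j_0}\ge\frac{\log(1/y)}{40\ell}.
\]
Thus $\Hb(y)\le3y\log(1/y)\le C\ell z$.

If $0<x<y$, apply the same argument to the convex function $n\mapsto-\log\pi[0,n)$ on $\N$, with reference point $\lceil\Lambda+D+2h\rceil$. The case $x=0$ is trivial. This proves \eqref{eq:cut}.

\smallskip
\noindent\emph{Step 3: varying the number of points.}
Condition on $X$. Let $I=\{n:\xi_n\in S\}$, and let $I^h$ be its $h$-neighbourhood in $\N_0$. Then $\gamma':=\pi(I^h\setminus I)\le\P(E\mid X)$.

Call $a$ a \emph{cut} if $a-1,a\in\mathcal W$ and exactly one of them belongs to $I^h$. Put $J_a=[a,a+h)$ if $a\in I^h$, and $J_a=[a-h,a)$ otherwise. Within a maximal interval of $I^h$, the set $J_a$ consists either of the $h$ integers preceding the first element of $I$ or of the $h$ integers following the last. The intervals $J_a$ are therefore disjoint subsets of $I^h\setminus I$. They lie within distance $h$ of $\mathcal W$, so there are at most $C\ell$ cuts.

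On $\{K\in\mathcal W\}$, the indicator $\one\{K\in I^h\}$ agrees with a function of the indicators $\one\{K\ge a\}$, where $a$ ranges over the cuts. Subadditivity of Shannon entropy, together with \eqref{eq:H}, \eqref{eq:window} and \eqref{eq:cut}, gives
\[
\Hb(\pi(I^h))\le\sum_{a\text{ cut}}\Hb(\pi[a,\infty))+Ce^{-\ell}\le C\ell\gamma'+C\ell e^{-\ell}.
\]
By \eqref{eq:H} again,
\[
\Hb(\pi(I))\le\Hb(\pi(I^h))+\Hb(\gamma')\le C\ell\gamma'+Ce^{-\ell/2}.
\]
Averaging over $X$ bounds the second term in \eqref{eq:split}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:iso} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Let $h=\lceil\sigma\rceil$, so that $\Lambda\le h^2\log M$. Write $\P(A)$ for $\P(\eta\in A)$, and $A^{[j]}$ for the set of configurations within $\varrho$-distance $j$ of $A$. We prove that every invariant analytic set with $0<\P(A)<1$ satisfies
\begin{equation}\label{eq:odds}
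\frac{\P(A^{[4h]})}{1-\P(A^{[4h]})}\ge e^{c}\,\frac{\P(A)}{1-\P(A)}.
\end{equation}
We may assume $\P(A^{[4h]})<1$.

For $J\subset\{1,\dots,M\}$, let $A_J$ consist of the configurations that can be turned into an element of $A$ by making at most $4h$ changes in each cell $Q_i$ with $i\in J$, and no changes elsewhere. Let $J_t$ contain each index independently with probability $t$, independently of $\eta$. Define
\[
p(t)=\P(\eta\in A_{J_t}),\qquad t\in[0,1].
\]
This is a non-decreasing polynomial, with $p(0)=\P(A)$ and $p(1)=\P(A^{[4h]})$.

Regard $\{\eta\in A_{J_t}\}$ as an event in the product space whose $i$-th coordinate is $(\eta|_{Q_i},\one\{i\in J_t\})$. Fix all coordinates except the $i$-th. Let $S_i$ be the set of configurations in $Q_i$ for which $\eta\in A_{J_t\setminus\{i\}}$. Changes in different cells commute, so the set of configurations in $Q_i$ for which $\eta\in A_{J_t\cup\{i\}}$ is exactly $S_i^{4h}$.

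Let $\P_i$ be the law of $\eta|_{Q_i}$, and put $\gamma_i=\P_i(S_i^{4h}\setminus S_i)$. The conditional probability $m_i$ of Section \ref{sec:prelim} and the derivative of $p$ are
\[
m_i=\P_i(S_i)+t\gamma_i,\qquad p'(t)=\sum_{i=1}^M\E\gamma_i,
\]
the second identity being the Margulis--Russo formula. By \eqref{eq:H}, $\Hb(m_i)\le\Hb(\P_i(S_i))+\Hb(t\gamma_i)$. Lemma \ref{lem:cell} and \eqref{eq:H} now give, for every $\ell\ge\max(1,\log M)$,
\begin{equation}\label{eq:upper}
\sum_{i=1}^M\E\,\Hb(m_i)\le C\ell\,p'(t)+CMe^{-\ell/2}.
\end{equation}

The event $\{\eta\in A_{J_t}\}$ is invariant under the simultaneous action of the group on $\eta$ and $J_t$. By transitivity, the numbers $\E\,\Hb(m_i)$ are all equal. Put $v=p(t)(1-p(t))$. Their sum is at least $cv\log M$ by Theorem \ref{thm:keller}. It is also at least $\Hb(p(t))\ge v\log(1/v)$ by \eqref{eq:han}. Hence
\begin{equation}\label{eq:lower}
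\sum_{i=1}^M\E\,\Hb(m_i)\ge cv\log(M/v).
\end{equation}

Take $\ell=2\log(M/v)+C_1$, where $C_1$ is a large universal constant. The last term of \eqref{eq:upper} is then $Ce^{-C_1/2}v$. Since $\log(M/v)\ge\log8$, this is at most half of the right-hand side of \eqref{eq:lower}, and $\ell\le C\log(M/v)$. We conclude that
\[
p'(t)\ge c\,p(t)(1-p(t)).
\]
Integrating over $[0,1]$ proves \eqref{eq:odds}.

The set $A^{[4h]}$ is again invariant and analytic. Iterating \eqref{eq:odds} gives
\[
\P(A)\big(1-\P(A^{[4hj]})\big)\le e^{-cj},\qquad j\in\N_0,
\]
and this bound is trivial if $\P(A)\in\{0,1\}$. Take $j=\lfloor u/(4h)\rfloor$. Then $A'$ is disjoint from $A^{[4hj]}$, and the theorem follows because $h\le2\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $A=\{F\le\Med F\}$ is invariant and has probability at least $1/2$. Every configuration in $A'=\{F>\Med F+u\}$ is at distance greater than $u$ from every configuration in $A$. Theorem \ref{thm:iso} therefore bounds the upper tail, and the same argument for $-F$ bounds the lower tail. Integrating the tails gives $\Var(F)\le\E(F-\Med F)^2\le C\sigma^2$. If $\Lambda\ge\log M$, then $\sigma^2\le2\Lambda/\log M$, which yields the last assertion.
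\end{proof}

\end{document}
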